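# Few-Shot Generalization Across Tasks: A Convex Hierarchy for Agnostic Linear Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give efficient algorithms that learn from past tasks to solve a new task with nearly as few examples as if the best linear representation were known. The loss is any convex Lipschitz function, the labels follow no model, every task has its own arbitrary input distribution on $\mathbb R^d$, and the representation may have any rank. If on each task its features obey a radius–margin bound $C$ outside $s$ task-dependent directions, then $O(((s+1)\log d+C^2)/\varepsilon^2)$ examples per task suffice, and the running time is polynomial for every fixed $s$. The loss we match is that of the best representation on its least favorable input distributions. This benchmark cannot be replaced by the plain average, even at rank one, unless learning with errors has a subexponential algorithm. Lowering the exponent of the running time from $O(s)$ to $O(s^{1-\delta})$ would give a quasi-polynomial PAC learner for constant-depth circuits.

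**Keywords:** Multi-task learning, representation learning, few-shot learning, convex relaxation, online learning.

## 1. Introduction

A learned representation is useful when it lets a later task be solved from few examples. Most efficient methods that provably achieve this rely on a generative model, typically linear labels and well-conditioned inputs. Much less is known when tasks may differ arbitrarily in both their inputs and their labels.

Bullins, Hazan, Kalai and Livni (2019) proposed a model-free approach. They score a matrix $M$ with $\|M\|_F=1$ by the regularized empirical loss of the best linear *head* $v$ on the features $M^\top x$. This score is convex in $MM^\top$, so online learning minimizes it on unseen tasks. To pass from the score to test error, they need a sample size of order $R^2/\varepsilon^2$, where $R$ bounds $\|v\|$. But $\|Mv\|\le\|v\|$, so a sample of that size also suffices without any representation. They identify tasks with little data as the case where dimensionality reduction matters most, and we ask whether their program can be carried out there.

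The obstacle is that the statistical cost of a representation is not a norm. It depends on the spectrum of the features on the task at hand, at that task's own scale. A few dominant directions cost one parameter each, however large they are, and only the remaining directions need a margin. This cost is not convex in $MM^\top$, and it includes rank as a special case.

We convexify it by learning a rule that maps the unlabeled inputs of a task to a representation. The rule is parametrized by a positive semidefinite matrix indexed by $k$-subsets of the coordinates. Every such matrix gives a learner with at most $k$ degrees of freedom, and every representation is matched by one of them. The matrices that reach a given loss on a given task form a convex set. At $k=1$ we recover the relaxation of Bullins et al., normalized separately for each task.

The resulting algorithm reduces the number of examples per task from $\min\{d,R^2\}$ to the cost of the best representation, up to a logarithm. It has two limitations: its benchmark emphasizes unfavorable input distributions, and its exponent grows with $k$. We prove a computational barrier to removing each.

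### 1.1. Related Work

The closest model-free algorithms are those of Bullins et al. (2019) and Denevi et al. (2018), the latter building on Maurer (2009). Their bounds are polynomial in the norm of the heads, measured at a scale common to all tasks. Alquier et al. (2017) give regret bounds for adversarial tasks, and Aliakbarpour et al. (2024) give distribution-free few-shot bounds, but neither provides a polynomial-time algorithm for linear representations. Bairaktari et al. (2023) give an efficient algorithm when the representation is a small set of coordinates.

Under linear models with a shared subspace, Du et al. (2021) analyze a non-convex estimator, and Tripuraneni et al. (2021) give an efficient one for isotropic inputs. Zhang et al. (2024) allow task-specific covariances with at least $d$ examples per task. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for well-conditioned designs. For more general convex losses, Even and Massoulié (2025) show that a trace-norm relaxation reaches the geometric mean of the rank-constrained and single-task sample sizes. We know of no earlier efficient algorithm with our guarantee that leaves both inputs and labels unmodeled.

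Several ingredients come from elsewhere. Eigenvalue tail sums arise in local Rademacher bounds (Bartlett et al., 2005), and Cortes et al. (2013) used them for kernel learning. Minors have served as variables in attacks on MinRank (Bardet et al., 2020) and in matrix completion (Tsakiris, 2020). Lemma 5 is a form of the Pauli bound for fermionic density matrices (Coleman, 1963). Lemma 6 combines the marginals of fixed-size determinantal processes (Kulesza and Taskar, 2011) with an inequality of Guruswami and Sinop (2012). Log-determinant updates appear in Davis et al. (2007). Our first lower bound interpolates a symmetric function near its mean, as in Alman and Williams (2017). Related hardness results for a single halfspace are due to Daniely (2016) and Tiegel (2023).

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $A\bullet B=\operatorname{tr}(A^\top B)$. The loss $\ell(\cdot,y)$ is convex, nonnegative and 1-Lipschitz, with $\ell(0,y)\le1$.

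A *task* is a distribution $P$ over pairs $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$. We denote its input distribution by $\mu$. An *environment* is an arbitrary distribution $\mathcal D$ over tasks. The learner sees $n=m+1$ i.i.d. examples from each of $T$ independent tasks. It then receives $m$ examples from a fresh task and predicts on one more. Its *risk* is the expected loss of this prediction, over all the randomness.

Representations range over $\mathcal F=\{M\in\mathbb R^{d\times d}:\|M\|_F\le1\}$. Fix an integer $s\ge0$ and reals $C\ge0$ and $R\ge1$. Let $\mathcal W_\mu(M)$ consist of the predictors $w=Mv$ with $\|v\|\le R$ for which there is a subspace $H$ of dimension at most $s$ such that, $\mu$-almost surely,

$$|\langle w,x\rangle|\le1\qquad\text{and}\qquad\|v\|\cdot\operatorname{dist}(M^\top x,H)\le C.\tag{1}$$

For $s=0$ the second condition is the usual radius–margin bound, imposed at each task's own scale. If $M$ has rank at most $s$, it holds automatically with $C=0$. In general $H$ varies with the task, so the predictors need not share any low-dimensional subspace. For example, $M$ may extract $d/2$ unknown features, of which each task activates only $s$.

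Given $M$ and a measurable choice of predictors $w_P\in\mathcal W_\mu(M)$, let

$$V(\mu)=\mathbb E\big[\ell(\langle w_P,x\rangle,y)\mid\mu\big]$$

be their average loss over the tasks with input distribution $\mu$. For $\kappa\ge1$ our benchmark is

$$\mathrm{OPT}_\kappa=\inf_{M,(w_P)}\ \inf_{\nu\ge0}\ \Big\{\nu+\kappa\,\mathbb E\,(V(\mu)-\nu)_+\Big\}.$$

The inner infimum is the mean of $V$ over the worst $1/\kappa$ fraction of input distributions (Rockafellar and Uryasev, 2000). Thus $\mathrm{OPT}_1$ is the ordinary expected loss of the best representation. Two cases are worth noting, and both hold for every $\kappa$:

- If some representation has loss at most $\nu$ on every task, then $\mathrm{OPT}_\kappa\le\nu$, whatever the input distributions.
- If all tasks share one unknown input distribution, then $\mathrm{OPT}_\kappa=\mathrm{OPT}_1$, whatever the labels.

### 2.1. Main Results

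Put $k=2s+1$ and $D=\binom dk$. We assume $k<d$, which padding ensures. We also assume $m\ge2k$, since otherwise predicting zero meets the bounds below. Running times count arithmetic operations and solutions of single-task convex problems.

**Theorem 1** *For every environment, Algorithm 1 with $T=\lceil4Dn^2\ln(8dR^2)\rceil$ tasks runs in time $\operatorname{poly}(D,m,\log R)$ and has risk at most*

$$\mathrm{OPT}_D+O\left(\sqrt{\frac{(s+1)\log d+C^2}{m}}\right).$$

The norm bound $R$ may therefore be exponentially large. Apart from the logarithm, the rate cannot be improved even when $M$ is known. Indeed, for large $d$ and $R$ the class $\mathcal W_\mu(I/\sqrt d)$ can realize every $\pm1$ labeling of $\max\{s,\lfloor C^2\rfloor\}$ coordinate vectors.

A different update removes the dimension from the risk bound and makes the number of tasks logarithmic in $d$.

**Theorem 2** *Let $K=(5R^2)^k$. For every environment, Algorithm 1 with the multiplicative update (9) and $T=\lceil4K^2n^2\ln d\rceil$ tasks runs in time $\operatorname{poly}(D,K,m)$ and has risk at most*

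$$\mathrm{OPT}_K+O\left(\sqrt{\frac{(s+1)\log(2R)+C^2}{m}}\right).$$

The next two results concern the hinge loss with $y\in\{\pm1\}$. They apply to learners of any form, with any number of examples per training task.

In *learning with errors* (LWE; Regev, 2009) in dimension $N$, we take a prime $q\in[N^2,2N^2]$ and a uniform secret $\theta\in\mathbb Z_q^N$. A sample is $(a,\langle a,\theta\rangle+e)\in\mathbb Z_q^{N+1}$, where $a$ is uniform and $e$ is a rounded centered Gaussian of standard deviation $N$. The problem is to distinguish such samples from uniform ones with constant advantage. The standard attacks take time $2^{\Theta(N)}$ (Herold et al., 2018).

**Theorem 3** *Fix $\beta\in(0,1)$, and let $s=0$, $C=1$ and $R=d$. Suppose a $\operatorname{poly}(d)$-time learner has risk at most $\mathrm{OPT}_\kappa+\frac12$ in every environment, for some $\kappa,m\le2^{(\log d)^\beta}$. Then LWE can be solved in time $2^{\tilde O(N^{(1+\beta)/2})}$. This holds even if the benchmark is restricted to matrices of rank one.*

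For these parameters Theorem 1 achieves $\kappa=d$, which corresponds to $\beta=1$.

**Theorem 4** *Fix $\delta\in(0,1)$, and let $C=0$ and $R=d$. Suppose a learner with $m=(s\log d)^{O(1)}$ runs in time $d^{O(s^{1-\delta})}$ and has risk at most $\frac12$ whenever a matrix of rank $s$ has zero loss on every task. Then polynomial-size constant-depth circuits are PAC learnable, under arbitrary distributions, in quasi-polynomial time.*

Even for DNF formulas on $N$ variables, the best bound we know of is $2^{\tilde O(N^{1/3})}$ (Klivans and Servedio, 2004).

## 3. Algorithm and Proofs

We first construct the relaxation and prove an online guarantee for arbitrary sequences of data sets. Theorems 1 and 2 follow by an online-to-batch argument. The two lower bounds share a reduction and come last.

An *empirical task* $S=(X,y)$ consists of $n$ examples, with the inputs as the rows of $X$. We write

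$$\hat\ell_S(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle,y_i),\qquad\hat\Sigma=\frac1nX^\top X,\qquad\Sigma=\hat\Sigma+\tau I,\qquad\tau=\frac1{4R^2}.$$

For $A\succeq0$, let $\operatorname{tail}_s(A)$ be the sum of all but the $s$ largest eigenvalues. By Ky Fan's principle,

$$\operatorname{tail}_s(A)=\min\{\Pi\bullet A:\ \Pi\text{ an orthogonal projection},\ \dim\ker\Pi\le s\}.\tag{2}$$

In particular, $\operatorname{tail}_s(A+A')\le\operatorname{tail}_s(A)+\operatorname{tr}A'$ for $A'\succeq0$.

### 3.1. Convexification

We start from the objective of Bullins et al. (2019). For $B\succeq0$, Fenchel duality gives

$$\mathcal G_\lambda(B;S):=\min_v\Big\{\frac\lambda2\|v\|^2+\hat\ell_S(B^{1/2}v)\Big\}=\max_{\alpha\in[-1,1]^n}\phi_S(B,\alpha),$$

where, with $\ell^*$ the convex conjugate in the first argument,

$$\phi_S(B,\alpha)=-\frac1n\sum_i\ell^*(\alpha_i,y_i)-\frac{\alpha^\top XBX^\top\alpha}{2\lambda n^2}.$$

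The function $\phi_S$ is affine in $B$, and $0\le\mathcal G_\lambda\le1$.

Let $\wedge^kA$ denote the matrix of all $k\times k$ minors of $A$. The Cauchy–Binet formula says that $\wedge^k(AA')=(\wedge^kA)(\wedge^kA')$. For symmetric $A$, the eigenvalues of $\wedge^kA$ are the products of $k$ eigenvalues of $A$. For a nonzero $D\times D$ matrix $\rho\succeq0$ and for $\Sigma\succ0$, define

$$p_\rho(\Sigma)=\rho\bullet\wedge^k\Sigma>0,\qquad B_\rho(\Sigma)=\nabla_\Sigma\ln p_\rho(\Sigma),$$

with the gradient taken among symmetric matrices. The parameter $\rho$ assigns to an empirical task the representation $B_\rho(\Sigma)^{1/2}$, which depends only on its inputs. For $k=1$ we have $B_\rho(\Sigma)=\rho/(\rho\bullet\Sigma)$.

The first lemma bounds the complexity of every representation obtained in this way.

**Lemma 5** *For every nonzero $\rho\succeq0$ and every $\Sigma\succ0$, we have $0\preceq B_\rho(\Sigma)\preceq\Sigma^{-1}$ and $B_\rho(\Sigma)\bullet\Sigma=k$.*

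**Proof** The identity is Euler's formula, since $p_\rho$ is homogeneous of degree $k$.

Fix $u\ne0$. For $t\ge0$ write $\Sigma+tuu^\top=UU^\top$ with $U=[\Sigma^{1/2},\sqrt t\,u]$. Then $\wedge^k(UU^\top)$ is the sum of the outer products of the columns of $\wedge^kU$. Each column is either independent of $t$ or proportional to $\sqrt t$. Hence

$$p_\rho(\Sigma+tuu^\top)=p_\rho(\Sigma)(1+tb)\quad\text{for some }b\ge0.$$

Both sides are polynomials in $t$, so this holds for all real $t$. Differentiating at zero gives $b=u^\top B_\rho(\Sigma)u$. At $t=-1/(u^\top\Sigma^{-1}u)$ the matrix $\Sigma+tuu^\top$ is still positive semidefinite, so the left side is nonnegative. Thus $b\le u^\top\Sigma^{-1}u$. ∎

The second lemma shows that the relaxation matches every $M\in\mathcal F$. Its $s$ dominant directions are charged only through the size of the predictions. Define

$$\mathcal L_{\lambda,s}(M;S)=\min_v\left\{\hat\ell_S(Mv)+\frac\lambda2\left[\frac{\|XMv\|^2}n+\Big(\frac{\operatorname{tail}_s(M^\top\hat\Sigma M)}{s+1}+\frac1{R^2}\Big)\|v\|^2\right]\right\}.$$

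**Lemma 6** *For every $M\in\mathcal F$ there is $\rho_M\succ0$, with condition number at most $\Lambda=(8dR^2)^k$, such that for every empirical task $S$,*

$$\mathcal G_\lambda(B_{\rho_M}(\Sigma);S)\le\mathcal L_{\lambda,s}(M;S).$$

**Proof** Let $A=MM^\top+(\tau/d)I$ and $\rho_M=\wedge^kA$. The eigenvalues of $A$ lie in $[\tau/d,2]$, which gives the condition number. Write $B=B_{\rho_M}(\Sigma)$.

Choose a square matrix $U$ with $UU^\top=\Sigma$ and $U^\top AU=\operatorname{diag}(\sigma)$, where $\sigma_1\ge\dots\ge\sigma_d>0$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. For symmetric $G$, Cauchy–Binet gives

$$p_{\rho_M}\big(U(I+G)U^\top\big)=\sum_{|J|=k}\Big(\prod_{a\in J}\sigma_a\Big)\det(I+G)_{J,J}.$$

Let $e_j$ be the $j$th elementary symmetric polynomial, and let $\sigma_{-a}$ be $\sigma$ without its $a$th entry. The term of first order in $G$ is $\sum_aG_{aa}\sigma_ae_{k-1}(\sigma_{-a})$. Therefore $U^\top BU$ is diagonal, with positive entries $b_a$ satisfying

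$$\frac1{b_a}=\frac{e_k(\sigma)}{\sigma_ae_{k-1}(\sigma_{-a})}=1+\frac1{\sigma_a}\cdot\frac{e_k(\sigma_{-a})}{e_{k-1}(\sigma_{-a})}.$$

Every set of $k$ indices contains at least $s+1$ indices larger than $s$. Comparing monomials, we get $(s+1)e_k(\sigma_{-a})\le e_{k-1}(\sigma_{-a})\sum_{j>s}\sigma_j$. Since $B^{-1}=U\operatorname{diag}(1/b_a)U^\top$ and $A^{-1}=U\operatorname{diag}(1/\sigma_a)U^\top$, it follows that

$$B^{-1}\preceq\Sigma+\frac{\sum_{j>s}\sigma_j}{s+1}\,A^{-1}.\tag{3}$$

The matrices $\Sigma^{1/2}MM^\top\Sigma^{1/2}$ and $M^\top\Sigma M$ have the same eigenvalues. Two applications of (2) thus give

$$\sum_{j>s}\sigma_j\le\operatorname{tail}_s(M^\top\Sigma M)+\frac\tau d\operatorname{tr}\Sigma\le\operatorname{tail}_s(M^\top\hat\Sigma M)+3\tau.$$

For $w=Mv$ we have $w^\top A^{-1}w\le\|v\|^2$ and $w^\top\Sigma w\le\|Xw\|^2/n+\tau\|v\|^2$. By (3) and $4\tau=1/R^2$, the quantity $w^\top B^{-1}w$ is at most the square bracket in the definition of $\mathcal L_{\lambda,s}$. The claim follows because $\mathcal G_\lambda(B;S)=\min_w\{\hat\ell_S(w)+\frac\lambda2w^\top B^{-1}w\}$. ∎

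Both $p_\rho$ and $p_\rho B_\rho=\nabla p_\rho$ are linear in $\rho$. Hence, for each level $\nu$, the function

$$\rho\mapsto p_\rho(\Sigma)\big(\mathcal G_\lambda(B_\rho(\Sigma);S)-\nu\big)$$

is a maximum of linear functions, and so it is convex.

### 3.2. Algorithm

The factor $p_\rho(\Sigma)$ can vary exponentially between tasks. We therefore divide by its value at the current iterate and use an update that is insensitive to scale.

Consider the following game. In round $t$ the learner holds $\rho_t\succ0$, sees $\Sigma_t\succ0$, and plays $B_t=B_{\rho_t}(\Sigma_t)$. It then receives an affine function $h_t(B)=c_t+G_t\bullet B$, with $G_t$ symmetric, such that

$$|h_t(B)|\le1\quad\text{whenever }0\preceq B\preceq\Sigma_t^{-1}.\tag{4}$$

Form the symmetric matrix

$$W_t=\frac1{p_{\rho_t}(\Sigma_t)}\Big(c_t\wedge^k\Sigma_t+\frac{d}{dz}\Big|_{z=0}\wedge^k(\Sigma_t+zG_t)\Big).$$

By construction, for every nonzero $\rho\succeq0$,

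$$\rho\bullet W_t=\frac{p_\rho(\Sigma_t)}{p_{\rho_t}(\Sigma_t)}\,h_t(B_\rho(\Sigma_t)).\tag{5}$$

The update is

$$\rho_1=I,\qquad\rho_{t+1}^{-1}=\rho_t^{-1}+\eta W_t,\qquad\eta=\sqrt{D\ln\Lambda/T}.\tag{6}$$

Its guarantee counts every round of the learner in full, while the comparator's rounds receive bounded weights.

**Lemma 7** *Suppose $\eta\le\frac12$. Then every $\rho_t$ is positive definite. For every $\rho^*\succ0$ with condition number at most $\Lambda$, there are weights $\omega_t\in[0,D]$, each determined by $\rho^*$, $\rho_t$ and $\Sigma_t$, such that*

$$\sum_{t=1}^Th_t(B_t)\le\sum_{t=1}^T\omega_t\,h_t(B_{\rho^*}(\Sigma_t))+2\sqrt{TD\ln\Lambda}.$$

**Proof** Suppose $\rho_t\succ0$. Let $Z=\rho_t^{1/2}W_t\rho_t^{1/2}$ have eigenvalues $\zeta_j$ and orthonormal eigenvectors $u_j$. Put $\rho^{(j)}=\rho_t^{1/2}u_ju_j^\top\rho_t^{1/2}$. By (4), (5) and Lemma 5,

$$|\zeta_j|=|\rho^{(j)}\bullet W_t|\le p_{\rho^{(j)}}(\Sigma_t)/p_{\rho_t}(\Sigma_t).$$

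The matrices $\rho^{(j)}$ sum to $\rho_t$, so $\sum_j|\zeta_j|\le1$. Hence $\rho_{t+1}^{-1}=\rho_t^{-1/2}(I+\eta Z)\rho_t^{-1/2}$ is positive definite. Also $\operatorname{tr}Z=h_t(B_t)$ by (5). Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ and summing over rounds,

$$\ln\det\rho_{T+1}^{-1}\ge\eta\sum_th_t(B_t)-\eta^2T.$$

Now let $\Psi_t=\rho^*\bullet\rho_t^{-1}$ and

$$\omega_t=\frac{D\,p_{\rho^*}(\Sigma_t)}{\Psi_t\,p_{\rho_t}(\Sigma_t)}.$$

The largest eigenvalue of $\rho_t^{-1/2}\rho^*\rho_t^{-1/2}$ is at most its trace $\Psi_t$. Thus $\rho^*\preceq\Psi_t\rho_t$, which gives $\omega_t\le D$. By (5) and (6),

$$\Psi_{t+1}=\Psi_t\Big(1+\frac\eta D\,\omega_th_t(B_{\rho^*}(\Sigma_t))\Big).$$

The AM–GM inequality gives $\Psi_{T+1}\ge\lambda_{\min}(\rho^*)\,D\,(\det\rho_{T+1}^{-1})^{1/D}$, while $\Psi_1\le D\lambda_{\max}(\rho^*)$. Therefore

$$\ln\det\rho_{T+1}^{-1}\le D\ln\Lambda+D\ln\frac{\Psi_{T+1}}{\Psi_1}\le D\ln\Lambda+\eta\sum_t\omega_th_t(B_{\rho^*}(\Sigma_t)).$$

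Combine the two bounds on the determinant and divide by $\eta$. ∎

The algorithm plays one copy of this game for each candidate level $\nu$, and it chooses among the copies by exponential weights. Set

$$\Gamma=2+\frac{C^2}{s+1},\qquad\lambda=\sqrt{\frac k{\Gamma n}}\le\frac12,\qquad\mathcal N=\Big\{\frac1n,\frac2n,\dots,1\Big\}.$$

---

**Algorithm 1** Lifted Representation Learner

*Training.* Start one copy $\rho_1^\nu$ of the update for each $\nu\in\mathcal N$. For $t=1,\dots,T$:

1. Set $\pi_t(\nu)\propto\exp\big(-\sqrt{8\ln n/T}\,\sum_{t'<t}\mathcal G_{t'}^\nu\big)$.
2. Receive $S_t$. For each $\nu$, compute $B_t^\nu=B_{\rho_t^\nu}(\Sigma_t)$, the loss $\mathcal G_t^\nu=\mathcal G_\lambda(B_t^\nu;S_t)$, and a dual maximizer $\alpha_t^\nu$.
3. Update copy $\nu$ by (6) with $h_t(B)=\lambda(\phi_{S_t}(B,\alpha_t^\nu)-\nu)$.

Return $\rho=\rho_t^\nu$, where $t$ is uniform and $\nu\sim\pi_t$.

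*Prediction.* Given $m$ examples and a query $x_n$, form $\Sigma$ from all $n$ inputs and let $z_i=B_\rho(\Sigma)^{1/2}x_i$. Predict $\langle v,z_n\rangle$, where $v$ minimizes $\frac\lambda2\|v\|^2+\frac1n\sum_{i\le m}\ell(\langle v,z_i\rangle,y_i)$.

---

The entries of $\wedge^k\Sigma$ and their derivatives are computed from determinants of size at most $k$. Each round therefore takes time $\operatorname{poly}(D,n)$. Write $\bar{\mathcal G}_t=\sum_\nu\pi_t(\nu)\mathcal G_t^\nu$.

**Theorem 8** *Suppose $\eta\le\frac12$, and let $S_1,\dots,S_T$ be any sequence of empirical tasks. For every $M\in\mathcal F$ and $\nu\in\mathcal N$ there are weights $\omega_t\in[0,D]$, depending on the data only through $S_1,\dots,S_{t-1}$ and $X_t$, such that*

$$\frac1T\sum_t\bar{\mathcal G}_t\le\nu+\frac1T\sum_t\omega_t\big(\mathcal L_{\lambda,s}(M;S_t)-\nu\big)+\frac2\lambda\sqrt{\frac{D\ln\Lambda}T}+\sqrt{\frac{\ln n}{T}}.$$

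**Proof** We first check (4) for copy $\nu$. If $0\preceq B\preceq\Sigma_t^{-1}$, then $0\preceq X_tBX_t^\top\preceq nI$, so the quadratic term of $\phi_{S_t}$ lies in $[0,\frac1{2\lambda}]$. Thus $|h_t(B)-h_t(B_t^\nu)|\le\frac12$. Moreover $|h_t(B_t^\nu)|=\lambda|\mathcal G_t^\nu-\nu|\le\frac12$.

Apply Lemma 7 with $\rho^*=\rho_M$. By duality and Lemma 6,

$$h_t(B_{\rho_M}(\Sigma_t))\le\lambda\big(\mathcal L_{\lambda,s}(M;S_t)-\nu\big).$$

Since the weights are nonnegative, dividing by $\lambda T$ bounds $\frac1T\sum_t\mathcal G_t^\nu$ by the first three terms. Exponential weights over $n$ experts with losses in $[0,1]$ has regret at most $\sqrt{(T/2)\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This gives the last term. ∎

### 3.3. Proof of Theorem 1

We first bound the risk by the training objective, using stability (Bousquet and Elisseeff, 2002). Fix $\rho$ and an empirical task $S$, and write $\ell_i(v)=\ell(\langle v,z_i\rangle,y_i)$. Let $\hat v$ minimize $\frac\lambda2\|v\|^2+\frac1n\sum_j\ell_j(v)$, and let $v_i$ minimize the same expression without its $i$th loss term. Adding the two strong convexity inequalities gives

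$$\lambda\|v_i-\hat v\|^2\le\frac{\ell_i(v_i)-\ell_i(\hat v)}n\le\frac{\|z_i\|\,\|v_i-\hat v\|}n.$$

Hence $\ell_i(v_i)\le\ell_i(\hat v)+\|z_i\|^2/(\lambda n)$. By Lemma 5, $\frac1n\sum_i\|z_i\|^2=B_\rho(\Sigma)\bullet\hat\Sigma\le k$, so

$$\frac1n\sum_i\ell_i(v_i)\le\mathcal G_\lambda(B_\rho(\Sigma);S)+\frac k{\lambda n}.$$

The matrix $\Sigma$ is a symmetric function of the inputs. By exchangeability, the expectation of the left side on a fresh task is the risk. Since $S_t$ is independent of $\pi_t$ and of the iterates $\rho_t^\nu$,

$$\text{risk}\le\frac1T\,\mathbb E\sum_t\bar{\mathcal G}_t+\frac k{\lambda n}.\tag{7}$$

Next fix $M$, predictors $w_P$, and a level $\nu_0\ge0$. For a sample $S$ from $P$, conditions (1) and (2) give

$$\mathcal L_{\lambda,s}(M;S)\le\hat\ell_S(w_P)+\lambda\Gamma/2\quad\text{almost surely}.$$

Let $\bar\ell_\mu(x)=\mathbb E[\ell(\langle w_P,x\rangle,y)\mid\mu,x]\in[0,2]$ and $\hat V=\frac1n\sum_i\bar\ell_\mu(x_i)$. Given $\mu$, the inputs are i.i.d. and independent of $P$, so $\mathbb E[\hat\ell_S(w_P)\mid\mu,X]=\hat V$. The weight $\omega_t$ depends on task $t$ only through its inputs. Conditioning on the past and on $(\mu_t,X_t)$ therefore gives

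$$\mathbb E\big[\omega_t(\mathcal L_{\lambda,s}(M;S_t)-\nu)\big]\le D\,\mathbb E\big(\hat V+\lambda\Gamma/2-\nu\big)_+.$$

By Hoeffding's inequality, $\Pr[\hat V-V(\mu)>z]\le e^{-nz^2/2}$. With $b=\sqrt{2\ln D/n}$,

$$D\,\mathbb E\big(\hat V-V(\mu)-b\big)_+\le D\int_b^\infty e^{-nz^2/2}\,dz\le\sqrt{\frac\pi{2n}}.$$

Let $\nu$ be the smallest element of $\mathcal N$ that is at least $\nu_0+\lambda\Gamma/2+b$. Theorem 8 and (7) yield

$$\text{risk}\le\nu_0+D\,\mathbb E(V-\nu_0)_++\frac{\lambda\Gamma}2+\frac k{\lambda n}+b+\frac3{\sqrt n}+\frac2\lambda\sqrt{\frac{D\ln\Lambda}T}+\sqrt{\frac{\ln n}T}.\tag{8}$$

If no such $\nu$ exists, then (8) follows from (7) and $\bar{\mathcal G}_t\le1$.

Our choice of $T$ gives $2\eta=2\sqrt{D\ln\Lambda/T}\le k/n$ and $\sqrt{\ln n/T}\le1/\sqrt n$. In particular $\eta\le\frac12$, as Theorem 8 requires. Finally,

$$\lambda\Gamma=\frac k{\lambda n}=\sqrt{\frac{k\Gamma}n}\le\sqrt{\frac{2k+2C^2}n},\qquad b\le\sqrt{\frac{2k\ln d}n}.$$

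Taking the infimum in (8) over $M$, $(w_P)$ and $\nu_0$ proves the theorem. ∎

### 3.4. Proof of Theorem 2

Replace (6) by the matrix multiplicative weights update

$$\rho_t\propto\exp\Big(-\eta\sum_{t'<t}W_{t'}\Big),\qquad\operatorname{tr}\rho_t=1,\qquad\eta=\frac1K\sqrt{\frac{\ln D}T}.\tag{9}$$

We use its standard guarantee.

**Theorem 9** *(Arora et al., 2012, Theorem 5.1) If $T\ge\ln D$ and every $W_t$ is symmetric with spectral norm at most $K$, then for every $\rho\succeq0$ of trace one,*

$$\sum_t\rho_t\bullet W_t\le\sum_t\rho\bullet W_t+2K\sqrt{T\ln D}.$$

For every $\rho\succeq0$ of trace one, $\tau^k\le p_\rho(\Sigma_t)\le(1+\tau)^k$. The ratio in (5) is thus at most $(1+4R^2)^k\le K$. Taking $\rho$ of rank one in (5) shows that $W_t$ has spectral norm at most $K$.

Now apply Theorem 9 with $\rho=\rho^*/\operatorname{tr}\rho^*$, noting that $B_\rho$ is unchanged by scaling $\rho$. By (5), we obtain the conclusion of Lemma 7 with weights $p_\rho(\Sigma_t)/p_{\rho_t}(\Sigma_t)\in[0,K]$ and additive term $2K\sqrt{T\ln D}$.

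The proofs of Theorem 8 and of (8) use only this conclusion. So (8) holds with $K$ as the bound on the weights, with $b=\sqrt{2\ln K/n}$, and with $2K\sqrt{\ln D/T}$ in place of $2\sqrt{D\ln\Lambda/T}$. Our choice of $T$ makes the new term at most $k/n$. Since $\ln K=k\ln(5R^2)$, the theorem follows. ∎

### 3.5. Proof of Theorem 3

Both lower bounds turn a single prediction problem with rare outliers into an environment. Let $Q_{+1}$ and $Q_{-1}$ be distributions on the unit ball of $\mathbb R^{d_0}$. An *$r$-fold example* has a uniform label $y$ and the input $x=r^{-1/2}(\psi_1,\dots,\psi_r)$, whose blocks are drawn independently from $Q_y$. We pad $x$ with zeros to dimension $d\ge rd_0$. A task from the environment $\mathcal D_r$ is the uniform distribution on a pool of $8m$ independent $r$-fold examples.

**Lemma 10**

*(a) Suppose $\Pr_{\psi\sim Q_y}[\langle u,\psi\rangle\ne y]\le\gamma<1$ for both labels $y$. Then there is $M\in\mathcal F$ of rank $r$ such that, except with probability $(8m\gamma)^r$, a task from $\mathcal D_r$ has a head $v$ with $\|v\|=r\|u\|$ and $\langle Mv,x\rangle=y$ on its whole pool.*

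*(b) Any learner can be converted, with polynomial overhead, into a procedure that samples from $Q_{\pm1}$ and outputs a function $g$ with values in $[-1,1]$. If the learner has hinge risk at most $0.6$ in $\mathcal D_r$, then $\mathbb E[y\,g(\psi)]\ge0.3/r$ for a fresh uniform $y$ and $\psi\sim Q_y$.*

**Proof** (a) Let $M=(I_r\otimes u)/(\sqrt r\|u\|)$, padded with zeros. If $v$ is $r\|u\|$ times the $j$th basis vector, then $\langle Mv,x\rangle=\langle u,\psi_j\rangle$. This head errs somewhere on the pool with probability at most $8m\gamma$. Given the labels, these events are independent for $j=1,\dots,r$.

(b) Clip the learner's predictions to $[-1,1]$. This does not increase the hinge loss, which becomes $1-y\hat y$. Train the learner on $\mathcal D_r$, give it $m$ uniform draws from a new pool of $8m-1$ examples, and call the resulting predictor $F$.

In the experiment that defines the risk, the $m$ draws miss the pool position of the query with probability at least $7/8$. Conditioned on this event, the experiment evaluates $F$ on an independent $r$-fold example. Hence $\mathbb E[yF(x)]\ge1-\frac87\cdot0.6>0.3$.

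Let $a_j$ be the mean of $F$ when the first $j$ blocks come from $Q_{+1}$ and the others from $Q_{-1}$. Then $(a_r-a_0)/2>0.3$. Choose $j\in\{1,\dots,r\}$ uniformly. Fill the blocks before $j$ from $Q_{+1}$ and those after $j$ from $Q_{-1}$, and let $g(\psi)$ be the value of $F$ with $\psi$ in block $j$. Then

$$\mathbb E[y\,g(\psi)]=\frac1r\sum_{j=1}^r\frac{a_j-a_{j-1}}2>\frac{0.3}r.\qquad∎$$

We now build $Q_{\pm1}$ from LWE samples. To encode $y$, take a fresh sample and add $\lfloor q/2\rfloor$ to its last coordinate if $y=1$. Call the result $c\in\mathbb Z_q^{N+1}$. With $\bar\theta=(-\theta,1)$, the residue $\langle c,\bar\theta\rangle\bmod q$ determines $y$ whenever $|e|<q/8$. For large $N$ this condition fails with probability at most $e^{-N}$.

Let $L=\lceil\log_2q\rceil$. For $0\le j<L$, let

$$\zeta_j=\sum_{i=1}^{N+1}\operatorname{bit}_j(c_i\bar\theta_i\bmod q).$$

Then $\sum_j2^j\zeta_j\equiv\langle c,\bar\theta\rangle\pmod q$. So there is a fixed function $\Phi:\mathbb Z^L\to\{\pm1\}$ with $y=\Phi(\zeta)$ whenever $|e|<q/8$.

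Fix $\theta$ and put $\Delta=\lceil N^{(1+\beta)/2}\rceil$. The first $N$ summands of $\zeta_j$ are independent bits whose distribution does not depend on $y$. By Hoeffding's inequality, there is a set $I_j\subseteq\{0,\dots,N+1\}$ of at most $2\Delta+1$ integers that contains $\zeta_j$ except with probability $2e^{-2N^\beta}$. Let $f$ be the Lagrange interpolant of $\Phi$ on $\prod_jI_j$. Its total degree is at most $2\Delta L$, and for either label

$$\Pr[f(\zeta)\ne y]\le\gamma:=2Le^{-2N^\beta}+e^{-N}.$$

Each $\zeta_j$ is a sum of some of the $(N+1)q$ indicators $\xi_{i,t}=\mathbf 1[c_i=t]$. Hence $f(\zeta)=\langle u,\psi\rangle$ for a vector $u$ depending only on $\theta$, where

$$\psi=(N+2)^{-\Delta L}\,(1,\xi)^{\otimes2\Delta L}$$

is a unit vector computable from $c$. Let $Q_y$ be the distribution of $\psi$.

The interpolant is a signed sum of at most $(2\Delta+1)^L$ products. Each has at most $2\Delta L$ factors of the form $(\zeta_j-t')/(t-t')$, with $t\ne t'$ in $I_j$. As a polynomial in $\xi$, each factor has coefficients of total absolute value at most $(N+1)(q+1)$. Thus $\|u\|$ and the dimension $d_0$ of $\psi$ are both $2^{O(\Delta\log^2N)}$. For large $N$ they are at most $d:=2^{\lceil\Delta\log^3N\rceil}$.

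Consider $\mathcal D_1$. A head supplied by Lemma 10(a) satisfies (1) with $s=0$, $C=1$ and $R=d$, and it has zero loss. On the remaining tasks use $w_P=0$, which has loss one. Taking $\nu=0$ gives $\mathrm{OPT}_\kappa\le8\kappa m\gamma$. Since $(\log d)^\beta=o(N^\beta)$, we have $\kappa m\le e^{N^\beta}$ for large $N$, and so $\mathrm{OPT}_\kappa=o(1)$. The learner's risk is therefore at most $0.6$.

Run the procedure of Lemma 10(b), draw a fresh pair $(y,\psi)$, and accept with probability $(1+y\,g(\psi))/2$. On LWE samples we accept with probability at least $0.65$. On uniform samples $Q_{+1}=Q_{-1}$, so we accept with probability $\frac12$. The running time is $\operatorname{poly}(d)=2^{\tilde O(N^{(1+\beta)/2})}$. ∎

### 3.6. Proof of Theorem 4

We need the following approximation of circuits by real polynomials.

**Theorem 11** *(Beigel et al., 1991; Tarui, 1993; see Braverman, 2010, for the bound on values) Let $f:\{\pm1\}^N\to\{\pm1\}$ be computed by a polynomial-size constant-depth circuit. For every distribution on $\{\pm1\}^N$ there is a real polynomial of degree $(\log N)^{O(1)}$, bounded by $2^{(\log N)^{O(1)}}$ on the cube, that equals $f$ except with probability $1/(2N)$. The exponents depend only on the depth and the size bound.*

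We construct a weak learner for such an $f$ under an arbitrary distribution $\mu$. We may assume that $f$ takes both values with positive probability. Apply Theorem 11 to the equal mixture of the two class-conditional distributions.

Let $\psi$ be the vector of all $d_0$ multilinear monomials up to the stated degree, divided by $\sqrt{d_0}$. Let $Q_y$ be its distribution given $f=y$. The polynomial equals $\langle u,\psi\rangle$ for some $u$, and Parseval's identity gives $\|u\|\le2^{(\log N)^{O(1)}}$. The hypothesis of Lemma 10(a) holds with $\gamma=1/N$.

Set $d=2^{\lceil\log N\rceil^c}$ and $r=s=\lceil(\log d)^{2/\delta}\rceil$, where the constant $c$ is large enough that $d\ge r\max\{d_0,\|u\|\}$. Then $m=(\log N)^{O(1)}$, so $8m\gamma\le\frac12$ for large $N$. A task from $\mathcal D_r$ thus lacks an exact head with probability at most $2^{-r}$. The learner's running time, which also bounds the number of tasks it reads, is

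$$d^{O(r^{1-\delta})}\le2^{O(r^{1-\delta/2})}.$$

With probability $1-o(1)$, therefore, every task it encounters has an exact head. Its run can be coupled with a run in $\mathcal D_r$ conditioned on having an exact head, where its risk is at most $\frac12$. After clipping, losses are at most two, so its risk in $\mathcal D_r$ is at most $0.6$.

If $|\mathbb E_\mu f|\ge0.1/r$, a constant hypothesis has correlation at least $0.1/r$ with $f$. Otherwise we can sample $Q_{\pm1}$ efficiently by rejection, and Lemma 10(b) gives $g$ with

$$\mathbb E[f\cdot g(\psi)]\ge0.3/r-|\mathbb E_\mu f|\ge0.2/r.$$

Thresholding $g$ at a uniform point of $[-1,1]$ gives a Boolean hypothesis with the same expected correlation. Its correlation is at least $0.1/r$ with probability at least $0.1/r$.

Repeat this construction $\operatorname{poly}(r)$ times, abandoning runs that exceed their time bound. Select among the results and the two constants on a validation sample. This is a weak learner with advantage $\Omega(1/r)$ that works for every $\mu$ and runs in time $2^{(\log N)^{O(1)}}$. Boosting (Schapire, 1990) turns it into a PAC learner with polynomial overhead. ∎

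## 4. Discussion

We have shown that the discriminative approach to representation learning extends to tasks that are far too small to be learned alone. Neither a label model nor a shared low-dimensional subspace is needed. It is enough that some representation makes each task statistically simple, and the running time is governed by the number of directions exempted from the margin condition.

The learner is improper, in that it returns a rule for computing a representation from the inputs of a new task. Its time and its number of tasks are polynomial only for fixed $s$, and we do not claim that it is practical beyond the first levels. Theorem 4 indicates that the exponent is close to the best possible, although it rests on an open problem in learning theory rather than on a cryptographic assumption.

Two questions remain. At $s=0$, the attainable benchmark lies between $\kappa=2^{(\log d)^\beta}$ and $\kappa=d$, and we do not know whether $\kappa=\sqrt d$ is possible. Our guarantees also use convex losses and bounded predictions. We leave open whether noiseless halfspaces over a representation of fixed rank can be learned from few examples in polynomial time without a margin.

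## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

P. Alquier, T. T. Mai, and M. Pontil. Regret bounds for lifelong learning. In *AISTATS*, 2017.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. In *COLT*, 2023.

M. Bardet, M. Bros, D. Cabarcas, P. Gaborit, R. Perlner, D. Smith-Tone, J.-P. Tillich, and J. Verbel. Improvements of algebraic attacks for solving the rank decoding and MinRank problems. In *ASIACRYPT*, 2020.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

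R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Structure in Complexity Theory*, 1991.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. *Journal of the ACM*, 57, 2010.

B. Bullins, E. Hazan, A. Kalai, and R. Livni. Generalize across tasks: efficient algorithms for linear representation learning. In *ALT*, 2019.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. J. Coleman. Structure of fermion density matrices. *Reviews of Modern Physics*, 35, 1963.

C. Cortes, M. Kloft, and M. Mohri. Learning kernels using local Rademacher complexity. In *NIPS*, 2013.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

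J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

G. Denevi, C. Ciliberto, D. Stamos, and M. Pontil. Incremental learning-to-learn with statistical guarantees. In *UAI*, 2018.

S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. In *ICLR*, 2021.

M. Even and L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

G. Herold, E. Kirshanova, and A. May. On the asymptotic complexity of solving LWE. *Designs, Codes and Cryptography*, 86, 2018.

A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68, 2004.

A. Kulesza and B. Taskar. k-DPPs: fixed-size determinantal point processes. In *ICML*, 2011.

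A. Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 75, 2009.

X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56, 2009.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

R. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

J. Tarui. Probabilistic polynomials, $AC^0$ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113, 1993.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

M. C. Tsakiris. Low-rank matrix completion theory via Plücker coordinates. arXiv:2004.12430, 2020.

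T. Zhang, L. Toso, J. Anderson, and N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. In *ICLR*, 2024.
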